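# Nearly Instance-Optimal Tree Bandits for Likelihood-Free MAP Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a model can only be simulated, its posterior mode must be found by comparing simulated and observed summaries, and any positive ABC tolerance can bias the comparison. We ask how many simulations it takes to come within $r$ of the maximum of the exact, unnormalized posterior density. The dimensions are fixed, the joint density of parameter and summary is Hölder continuous near the observation, and the simulator can be run on a cube larger than the search region. We define an explicit complexity $\mathcal C(r)$ from the smoothness of the simulator and the geometry of its near-optimal sets. In isotropic and mixed Hölder classes with more than one derivative in the parameter, any procedure that guarantees accuracy $r$ spends at least order $\mathcal C(r)$ simulations on each simulator within half the radius of the class. A tree bandit that sees only ABC distances, and is told only a range for the smoothness, needs at most $\mathcal C(r)+1/r$ simulations up to logarithmic factors. Neither bound assumes concavity or a unique mode. For a general modulus of smoothness, the same comparison holds after the modulus is inflated by a polylogarithmic factor. At a quadratic peak with at least two derivatives in the parameter, the parameter dimension disappears from the exponent. Under mixed smoothness, the prices of a small tolerance and a small box then combine as a maximum rather than a product.

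## 1 Introduction

Approximate Bayesian Computation (ABC) judges a parameter value by how often its simulations land near the data. Using it to find the maximum a posteriori (MAP) estimate takes three decisions: where to simulate, how finely to resolve the parameter space, and how near is near enough. The right choices depend on features of the likelihood that the user cannot see.

O'Hagan, Kim and Ročková [17] cast this search as a bandit game. Their MAP-Tree treats boxes as arms and ABC acceptances as rewards, while an outer loop refines the boxes and lowers the tolerance. Their guarantee concerns the best box of a fixed partition at a fixed tolerance. It leaves open how closely the exact mode can be approached, and how boxes and tolerances should be refined together.

In this work we answer these questions for individual simulators. Let $m$ be the dimension of the summary. Suppose the near-optimal set at level $\rho$ has diameter $w$ and meets $N$ boxes of side $h$. A feature of the simulator of width $h$ in the parameter and $\varepsilon$ in the summary can change the answer at that level only if it is tall enough. Ruling it out costs

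$$\frac{N}{\rho^{2}\,\varepsilon^{m}}\,\min\Big(1,\frac wh\Big)^2$$

simulations. The complexity $\mathcal C(r)$ is the largest such cost, over $\rho\ge r$ and over the features that the smoothness allows. Theorem 3.1 gives an algorithm that attains it up to logarithmic factors in the budget and the smoothness, for $r$ at least the reciprocal of the budget. Theorem 4.1 gives the corresponding lower bound for all adaptive procedures. Theorem 4.2 removes the factor in the smoothness for Hölder classes with more than one derivative in the parameter.

Likelihood-free point estimation goes back to Diggle and Gratton [9]. Rubio and Johansen [20] maximize a density estimate of an ABC sample, Bertl et al. [4] use stochastic approximation, and Gutmann and Corander [13] use Bayesian optimization. We know of no matching upper and lower bounds for the exact mode under adaptive simulation.

More is known when the objective is observed with unbiased noise. Polyak and Tsybakov [19] and Belitser et al. [3] obtain regret below $T^{-1/2}$ from $T$ queries, for a nondegenerate maximum of known smoothness. Tree methods [2, 5, 6] handle many modes, and Fiegel et al. [11] allow biased evaluations of unknown fidelity, but these methods do not exploit higher-order smoothness. Instance-wise bounds are available for Lipschitz functions [1, 7]. Over a whole Hölder ball, sequential designs have the same rate as passive ones [18], so a theory of what adaptivity gains has to be local. The closest work is that of Wang, Balakrishnan and Singh [22], who derive local minimax rates for Hölder functions under regularity conditions on the level sets.

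Our characterization goes further in three ways. It needs no condition on the level sets, and the factor $\min(1,w/h)^2$ puts the fast rates of [19] and the multimodal rates in one formula. It treats tolerance and box size jointly. It is also attained without knowing the smoothness exponents. To our knowledge it is new even at a fixed tolerance (Remark 1).

Several tools are borrowed. Estimating differences between surviving arms comes from linear bandits [12, 21]. Thresholding tensor-product blocks comes from wavelet estimation [10, 16]. Combining levels of resolution is the idea of multi-index Monte Carlo [14] and multilevel ABC [23]. The lower bound uses the change of measure of [15].

Section 2 sets up the problem and defines the complexity. Section 3 presents the algorithm and Section 4 its optimality. Section 5 works out examples and Section 6 concludes. The theorems are proved in the Appendix.

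## 2 Likelihood-Free MAP Estimation

The search region is $\Theta=[0,1]^d$. A simulation at $\theta\in\Theta^+=[-1,2]^d$ returns an independent summary $X\in\mathbb R^m$ with unknown density $p_\theta$. The observed summary is $x_0$. Let $\pi\ge0$ be a known function on $\Theta^+$ that is proportional to the prior density on $\Theta$. Put

$$F(\theta,x)=\pi(\theta)p_\theta(x),\qquad f(\theta)=F(\theta,x_0),\qquad f^*=\max_{\Theta}f .$$

Thus $f$ is the unnormalized posterior given the summary, with no tolerance. We fix $\pi$ and identify a simulator with $F$. The *regret* of $\hat\theta\in\Theta$ is $f^*-f(\hat\theta)$.

A *procedure* chooses each simulation point using all earlier outputs and independent randomness. It stops after $\tau$ simulations and returns $\hat\theta$. It is *$r$-correct* on a set of simulators if, for each of them, it stops and has regret at most $r$ with probability at least $3/4$.

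### 2.1 Moduli of Smoothness Revisited

Fix an integer $\ell\ge2$. The box size $h$ and the tolerance $\varepsilon$ range over $\{1,\frac12,\frac14,\dots\}$. Only the window $W=\Theta^+\times\{|x-x_0|\le1\}$ will matter. Let $\Delta_u^\ell$ and $\Delta_v^\ell$ denote $\ell$-th forward differences, with step $u$ in $\theta$ and step $v$ in $x$. For a function $G$ on $W$ define

$$\omega_G(h,\varepsilon)=\sup_{|u|\le h,\ |v|\le\varepsilon}\max\Big\{\|\Delta_u^\ell\Delta_v^\ell G\|,\ \varepsilon^\ell\|\Delta_u^\ell G\|,\ h^\ell\|\Delta_v^\ell G\|,\ h^\ell\varepsilon^\ell\|G\|\Big\}.$$

Each norm is a supremum over the positions at which the difference involves only points of $W$.

A *gauge* with constant $L\ge1$ is a positive function $\omega(h,\varepsilon)$ that is nondecreasing in each argument, grows by at most a factor $2^\ell$ when one argument is doubled, and satisfies $\omega(h,\varepsilon)\le L\min(h,\varepsilon)^{1/\ell}$. With $\|\cdot\|_{C^{1/\ell}}$ the usual Hölder norm on $W$, set

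$$\|G\|_\omega=\max\Big\{\frac{\|G\|_{C^{1/\ell}}}{L},\ \sup_{h,\varepsilon}\frac{\omega_G(h,\varepsilon)}{\omega(h,\varepsilon)}\Big\},\qquad \mathcal H=\{\text{simulators with }\|F\|_\omega\le1\}.$$

**Assumption 1.** $\pi\le L$, $\ \|F\|_\omega\le1$, and $f^*\ge1/L$.

The last condition is used only in lower bounds. Two standard gauges, with exponents in $[1/\ell,\ell]$, are

$$\text{isotropic: }\ \omega=L\min(h,\varepsilon)^\gamma,\qquad\qquad\text{mixed: }\ \omega=Lh^\alpha\varepsilon^\beta .$$

For large $L$, the first covers any $F$ that is jointly $\gamma$-Hölder. The second covers, for instance, finite mixtures with $\alpha$-Hölder weights in $\theta$ and $\beta$-Hölder components in $x$, under a smooth prior.

No class has to be chosen at all. If $F$ is $1/\ell$-Hölder with $f^*>0$ and $\pi$ is bounded, then $\omega_F$ is itself a gauge, and Assumption 1 holds with $\omega=\omega_F$ for large $L$. The doubling property follows from $\Delta_{2u}=(I+\text{shift by }u)\Delta_u$.

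Unless stated otherwise, constants $c,C$ depend only on $d,m,\ell,L$ and may change from line to line.

### 2.2 Our Approach: Paying Only for Contrasts

Write $\Theta_\rho=\{\theta\in\Theta:f(\theta)\ge f^*-\rho\}$. For $A\subset\Theta$, let $N(A,h)$ be the number of closed dyadic boxes of side $h$ in $\Theta$ that meet $A$, and let

$$\lambda(A,h)=\min\{1,\operatorname{diam}(A)/h\}.$$

Given $\Lambda>0$, call a triple $(\rho,h,\varepsilon)$ *$\Lambda$-feasible* if

$$\Lambda\,\lambda(\Theta_\rho,h)\,\omega(h,\varepsilon)\ge\rho. \tag{2.1}$$

Its *cost* is

$$\frac{\lambda(\Theta_\rho,h)^2\,N(\Theta_\rho,h)}{\rho^2\,\varepsilon^m}. \tag{2.2}$$

The complexity $\mathcal C_\Lambda(r)$ is the supremum of the costs of the $\Lambda$-feasible triples with $\rho\ge r$, and is zero if there are none. We write $\mathcal C=\mathcal C_1$.

The factor $\lambda$ reflects the fact that a maximizer depends only on differences of $f$. A smooth error on a scale wider than the set of remaining candidates moves them all by nearly the same amount. Our algorithm therefore keeps the coarse boxes of the tree in play throughout, and uses them to estimate differences.

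## 3 Contrast-Tree

The algorithm has two loops. The inner loop estimates differences of $f$ across a set of candidates, using every depth of the tree and every tolerance. The outer loop discards candidates.

### 3.1 Inner Loop: All Boxes and All Tolerances

We use a classical construction of higher-order kernels [8]. Let $\kappa$ be a fixed smooth radial probability density on $\mathbb R^d$, supported in the ball of radius $1/(4\ell)$. Put

$$K(y)=\sum_{k=1}^\ell(-1)^{k+1}\binom\ell k k^{-d}\kappa(y/k),\qquad K_h(y)=h^{-d}K(y/h).$$

The kernel $K_h$ integrates to one and is supported in the ball of radius $h/4$. Convolution with it, denoted $S_h$, satisfies

$$(I-S_h)G=(-1)^\ell\int\kappa(y)\,\Delta^\ell_{hy}G\,dy. \tag{3.1}$$

Let $P_0=K_1$ and $P_i=K_{2^{-i}}-K_{2^{-i+1}}$ for $i\ge1$. Define $Q_j$ on $\mathbb R^m$ in the same way. Since $Q_j$ is radial, $Q_j(X-x_0)$ is a function of the ABC distance $|X-x_0|$. The *blocks* of $f$ are

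$$f_{ij}(\theta)=\iint P_i(\vartheta-\theta)\,Q_j(x-x_0)\,F(\vartheta,x)\,d\vartheta\,dx,$$

and we abbreviate $\omega_{ij}=\omega(2^{-i},2^{-j})$.

**Lemma 1.** *If $\|F\|_\omega\le1$, then for $\theta,\theta'\in\Theta$ and $J\ge0$,*

$$|f_{ij}(\theta)-f_{ij}(\theta')|\le C\min\{1,2^i|\theta-\theta'|\}\,\omega_{ij},\qquad \Big|f(\theta)-\sum_{i,j\le J}f_{ij}(\theta)\Big|\le C2^{-J/\ell}.$$

*Proof.* Let $h=2^{-i}$ and $G_j(\theta)=\int Q_j(x-x_0)F(\theta,x)\,dx$. For $j\ge1$, the analogue of (3.1) in $x$ writes $G_j$ as a difference of two averages of $\pm\Delta_v^\ell F$ with $|v|\le2^{-j}$. For $j=0$, it is an integral of $F$ against a fixed kernel. In both cases the definition of $\omega_F$ gives

$$|G_j|\le C\omega_{0j},\qquad |\Delta_u^\ell G_j|\le C\omega_{ij}\quad(|u|\le h).$$

Now $f_{0j}=S_1G_j$. For $i\ge1$, since convolutions commute,

$$f_{ij}=S_h(I-S_{2h})G_j-S_{2h}(I-S_h)G_j .$$

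On $\Theta$ these expressions involve only points of $\Theta^+$. By (3.1), $|f_{ij}|\le C\omega_{ij}$. Differentiating the outer kernels gives $|\nabla f_{ij}|\le C2^i\omega_{ij}$. This proves the first bound.

The sum in the second bound telescopes to a smoothing of $F$ at scale $2^{-J}$ in both variables, so Hölder continuity applies. ∎

> **Algorithm 1: Inner Loop**
>
> **Input:** a finite set $A\subset\Theta$ and integers $n,J,T$. Fix any $\bar\theta\in A$.
>
> For $i=0,\dots,J$:
>
> 1. (Arms) Take the dyadic boxes of side $2^{-i}$ that contain a point of $A$, together with all boxes of that side that touch them. Let $N_i$ be their number and $U_i\subset\Theta^+$ their union. Set $\lambda_i=\lambda(A,2^{-i})$.
> 2. (Simulation) Draw $\theta_1,\dots,\theta_n$ independently and uniformly from $U_i$, and simulate $X_t\sim p_{\theta_t}$.
> 3. (Contrasts) For $j=0,\dots,J$ and $\theta\in A$, compute
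> $$\tilde c_{ij}(\theta)=\frac{|U_i|}{n}\sum_{t=1}^n\pi(\theta_t)\big\{P_i(\theta_t-\theta)-P_i(\theta_t-\bar\theta)\big\}Q_j(X_t-x_0).$$
> 4. (Thresholding) Let $\sigma_{ij}=\sqrt{N_i2^{jm}/n}\,\log T$. Set $\hat c_{ij}(\theta)=\tilde c_{ij}(\theta)$ if $\sigma_{ij}\le1$ and $|\tilde c_{ij}(\theta)|>2\lambda_i\sigma_{ij}$. Otherwise set $\hat c_{ij}(\theta)=0$.
>
> **Return** $\hat c=\sum_{i,j}\hat c_{ij}$, an estimate of $f-f(\bar\theta)$ on $A$.

No tolerance is selected. Each depth of the tree keeps whichever tolerances show a significant signal.

### 3.2 Outer Loop: Pruning

> **Algorithm 2: Contrast-Tree**
>
> **Input:** budget $T$ and order $\ell$.
>
> 1. Set $J=\lceil2\ell\log_2T\rceil$, $R=\lceil2\log_2T\rceil+1$ and $n=\lfloor T/(R(J+1))\rfloor$.
> 2. Let $A_0$ be the set of centers of the dyadic boxes of side $2^{-J}$ in $\Theta$.
> 3. For $k=0,\dots,R-1$, run Algorithm 1 on $A_k$ with fresh simulations. With $\rho_k=T2^{-k}$, set
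> $$A_{k+1}=\{\theta\in A_k:\hat c(\theta)\ge\max_{A_k}\hat c-\rho_k/8\}.$$
>
> **Return** any point of $A_R$.

The algorithm uses at most $T$ simulations and is not told $\omega$ or $L$. It does not know at which round its estimates become too noisy for the threshold. This does no harm, because the sets $A_k$ are nonempty and nested: once $A_k\subset\Theta_\rho$, later mistakes cannot raise the regret above $\rho$.

**Theorem 3.1.** *There is $T_0=T_0(d,m,\ell,L)$ with the following property. Suppose $\pi\le L$ and $\|F\|_\omega\le1$ for some gauge with constant $L$. If $T\ge T_0$, $r\ge1/T$ and*

$$\mathcal C_{\log^3T}(r)\le T/\log^9T,$$

*then Algorithm 2 has regret less than $r$ with probability at least $1-1/T$.*

*Proof.* See Section A.1.

## 4 Instance Optimality

The next bound applies to procedures that see the whole simulated summary and may be designed with $F$ in mind. It concerns their cost at $F$ itself.

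**Theorem 4.1.** *Under Assumption 1 there are constants $c,C_1>0$ such that the following holds for all $r,\Lambda>0$. Any procedure that is $r$-correct on the simulators $F'$ with $\|F'-F\|_\omega\le C_1\Lambda$ satisfies*

$$\mathbb E_F\,\tau\ \ge\ c\,\mathcal C_\Lambda(r)-\Lambda^{\ell(d+m)} .$$

*Proof.* See Section A.2.

Take $\omega=\omega_F$ and $\Lambda=\log^3T$, with $T$ large. If Algorithm 2 does not reach an accuracy $r\ge1/T$ with probability $1-1/T$, then $\mathcal C_\Lambda(r)>T/\log^9T$. Any procedure that guarantees accuracy $r$ for all simulators as smooth as $F$, up to a factor of order $\log^3T$, must then spend order $T/\log^9T$ simulations at $F$.

For the standard classes, the slack in the smoothness can be removed.

**Theorem 4.2.** *Let $\omega$ be isotropic with $\gamma>1$, or mixed with $\alpha>1$. Let $F$ satisfy Assumption 1 with $\|F\|_\omega\le1/2$. There are constants $c,C$, which may also depend on the exponents, such that the following holds for $0<r<1/3$ and*

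$$T^*=C\,\big(\mathcal C(r)+1/r\big)\log^C(1/r).$$

1. *Every procedure that is $r$-correct on $\mathcal H$ has $\mathbb E_F\tau\ge c\,\mathcal C(r)-C$.*
2. *For every $T\ge T^*$, Algorithm 2 has regret less than $r$ with probability at least $1-1/T$.*
3. *If $\omega$ and $L$ are known, Algorithm 2 with doubling budgets and a stopping rule is $r$-correct on $\mathcal H$ and has $\mathbb E_F\tau\le CT^*$.*

*Proof.* See Section A.3.

The theorem makes no assumption about the shape of $f$. The maximum may be degenerate, tied, or attained on an irregular set.

**Remark 1 (Fixed tolerance).** Suppose the target is $f=\pi\mu$, where $\mu(\theta)$ is the acceptance probability at a fixed tolerance, and only acceptances are observed. This is the reward model of [17]. Delete the variable $x$ from the definitions, set $m=0$, and use the single index $j=0$ with the acceptance indicator in place of $Q_0(X-x_0)$. Theorem 3.1 holds with the same proof. So does Theorem 4.1 when $\mu$ is bounded away from one, with constants depending on that bound. Its proof then perturbs $\mu$ by $g/\pi$ and omits the factor $\psi$.

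## 5 Examples

In this section $F$ is as in Theorem 4.2 and $r\to0$. The constants in $\asymp$ may depend on the stated shape bounds.

**Example 1 (One peak).** Suppose $f^*-f(\theta)\asymp|\theta-\theta^*|^q$ with $q\ge2$, and $\gamma\ge q$ or $\alpha\ge q$ as appropriate. Then $\Theta_\rho$ has diameter $w\asymp\rho^{1/q}$. Feasibility forces $h\gtrsim w$, so $N\asymp1$ and $\lambda\asymp w/h$. With $s=\rho^{1-1/q}$, condition (2.1) becomes $\omega(h,\varepsilon)/h\gtrsim s$, and the cost is of order $(sh)^{-2}\varepsilon^{-m}$.

For the isotropic gauge, the cost is largest at $h\asymp\varepsilon\asymp s^{1/(\gamma-1)}$. For the mixed gauge, the problem is linear in $\log h$ and $\log\varepsilon$, so the maximum is at $h=1$ or at $\varepsilon=1$.

**Example 2 (Ridges and ties).** Suppose $f^*-f\asymp\operatorname{dist}(\cdot,\mathcal M)^2$ for a compact smooth manifold $\mathcal M\subset\Theta$ of dimension $d_0$ with more than one point. Let $\gamma\ge2$ or $\alpha\ge2$. Now $\lambda\asymp1$. Feasibility reads $\omega(h,\varepsilon)\gtrsim\rho$, which forces $h\gtrsim\sqrt\rho$ and hence $N\asymp h^{-d_0}$.

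In both examples the supremum is reached, up to constants, at $\rho=r$. The resulting orders of $\mathcal C(r)$ are as follows.

| Shape | Isotropic | Mixed |
|---|---|---|
| One peak, $s=r^{1-1/q}$ | $s^{-2-\frac{2+m}{\gamma-1}}$ | $s^{-2-\max\{\frac{2}{\alpha-1},\,\frac m\beta\}}$ |
| Ridge or ties | $r^{-2-\frac{d_0+m}{\gamma}}$ | $r^{-2-\max\{\frac{d_0}{\alpha},\,\frac m\beta\}}$ |

Every entry is at least $1/r$, so Theorem 4.2 is sharp up to logarithmic factors in all four cases.

At a quadratic peak, $s=\sqrt r$ is the order of the error in locating the mode. Up to logarithms, the isotropic entry gives location error $T^{-(\gamma-1)/(2\gamma+m)}$, with no $d$ in the exponent. In the mixed case with $m/\beta\le2/(\alpha-1)$, the regret is $T^{-(\alpha-1)/\alpha}$ up to logarithms. This is the rate of [19] for unbiased evaluations, so removing the tolerance costs nothing in the exponent.

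**Example 3 (A runner-up).** Take the isotropic gauge with $\gamma\ge2$. Suppose $f^*-f\asymp\min\{|\theta-\theta^*|^2,\ b+|\theta-\theta'|^2\}$, where $\theta'$ is at a fixed distance from $\theta^*$ and $b$ is small. Levels $\rho\gtrsim b$ behave as in Example 2 with $d_0=0$, and lower levels behave as in Example 1. For $r\le b$,

$$\mathcal C(r)\asymp b^{-2-m/\gamma}+r^{-(2\gamma+m)/(2\gamma-2)} .$$

The first term is the likelihood-free analogue of the squared inverse gap in best-arm identification.

The next result shows that both adaptive simulation and the use of several tolerances are needed for these rates.

**Theorem 5.1.** *Let $s=\sqrt r$ be small enough, and let the procedure be $r$-correct on $\mathcal H$.*

1. *Take the isotropic gauge with $\gamma\ge2$. Suppose that for each $z\in[\frac14,\frac34]^d$ some simulator $F_z$ satisfies Assumption 1, $\|F_z\|_\omega\le\frac12$, and $f_z^*-f_z(\theta)\asymp|\theta-z|^2$ uniformly in $z$. If the $T$ simulation points are chosen before any output is seen, then $T\gtrsim s^{-2-\frac{2+m+d}{\gamma-1}}$.*
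2. *Take the mixed gauge with $\alpha\ge2$, and $F$ as in Example 1 with $q=2$. If the procedure observes only $\mathbb I\{|X-x_0|\le\varepsilon_0\}$ for one tolerance $\varepsilon_0$ fixed in advance, then $\mathbb E_F\tau\gtrsim s^{-2-\frac{2}{\alpha-1}-\frac m\beta}$.*

*Proof.* See Section A.4.

For $\pi\equiv1$ and large $L$, a family as in part 1 is given by two-component normal mixtures whose weights are quadratic in $\theta-z$.

Part 2 has a sum in the exponent where the table has a maximum. Under mixed smoothness, the blocks that matter satisfy $h^{\alpha-1}\varepsilon^\beta\gtrsim s$. Small tolerances are therefore needed only on large boxes, and small boxes only at large tolerances. The usual schedule shrinks the two together, and so estimates a combination of scales that is both the most expensive and unnecessary.

## 6 Concluding Remarks

In the Hölder classes of Theorem 4.2, one formula gives the simulation cost of the exact MAP for every shape of posterior, up to logarithmic factors and an additive $1/r$. A tree bandit attains it without being told the smoothness exponents or a tolerance schedule.

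The results describe fixed dimensions and a fixed simulator. The constants grow rapidly with $d$ and $m$ and depend on $L$, so they do not capture a posterior that concentrates with the sample size. The running time is polynomial in $T$, but with degree proportional to $\ell d$. We have not optimized the logarithms or tested the algorithm numerically.

## Appendix A: Proof of Theorems

### A.1 Proof of Theorem 3.1

**Concentration.** Condition on the history before a round, so that $A$ and $\bar\theta$ are fixed. If $A$ is a single point, all contrasts vanish and there is nothing to estimate. Otherwise fix $i,j$ and $\theta\in A$, and write

$$c_{ij}(\theta)=f_{ij}(\theta)-f_{ij}(\bar\theta),\qquad M=N_i2^{jm}.$$

The kernel $P_i$ is supported in the ball of radius $2^{-i}/2$, so its translates to $\theta$ and $\bar\theta$ are supported in $U_i$. Hence $\mathbb E\,\tilde c_{ij}(\theta)=c_{ij}(\theta)$.

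The difference of these two translates is bounded by $C\lambda_i2^{id}$ and vanishes outside a set of volume $C2^{-id}$. Likewise, $|Q_j|\le C2^{jm}$, and $Q_j$ vanishes outside a set of volume $C2^{-jm}$. Recall that $|U_i|=N_i2^{-id}$, $\pi\le L$ and $F\le L$ on $W$. So $\tilde c_{ij}(\theta)$ is an average of $n$ independent variables, each bounded by $C\lambda_iM$ and with second moment at most $C\lambda_i^2M$.

When $\sigma_{ij}\le1$, Bernstein's inequality gives

$$\mathbb P\big(|\tilde c_{ij}(\theta)-c_{ij}(\theta)|>\lambda_i\sigma_{ij}\big)\le2\exp\Big(-\frac{n\sigma_{ij}^2}{CM(1+\sigma_{ij})}\Big)\le2e^{-c\log^2T}.$$

There are at most $R(J+1)^22^{Jd}\le T^C$ such events over all rounds. For large $T$, none occurs with probability at least $1-1/T$. Call this event $\mathcal G$, and work on it from now on.

**Error of one round.** We claim that

$$|\hat c_{ij}(\theta)-c_{ij}(\theta)|\le C\lambda_i\min(\omega_{ij},\sigma_{ij}).$$

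Lemma 1 gives $|c_{ij}(\theta)|\le C\lambda_i\omega_{ij}$, and there are three cases.

- If $\sigma_{ij}>1$, the error is $|c_{ij}(\theta)|$, and $\omega_{ij}\le L\le L\sigma_{ij}$.
- If $\sigma_{ij}\le1$ and the estimate is kept, the error is at most $\lambda_i\sigma_{ij}$, which is less than $|c_{ij}(\theta)|$.
- If $\sigma_{ij}\le1$ and the estimate is set to zero, the error is $|c_{ij}(\theta)|\le3\lambda_i\sigma_{ij}$.

This proves the claim. Since $2^{-J/\ell}\le T^{-2}$, summing over blocks and using Lemma 1 again gives a constant $C_2$ such that

$$\max_{\theta\in A}\big|\hat c(\theta)-f(\theta)+f(\bar\theta)\big|\le\mathcal E:=C_2\sum_{i,j\le J}\lambda_i\min(\omega_{ij},\sigma_{ij})+C_2T^{-2}. \tag{A.1}$$

**One pruning step.** Let $\theta^\circ$ maximize $f$ over $A_0$. By Hölder continuity, $f(\theta^\circ)\ge f^*-CT^{-2}$. For large $T$ we have the implication

$$\theta^\circ\in A_k,\quad \rho_k\ge1/T,\quad \mathcal E\le\rho_k/16\quad\Longrightarrow\quad\theta^\circ\in A_{k+1}\subset\Theta_{\rho_{k+1}}. \tag{A.2}$$

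Indeed, (A.1) gives $\hat c(\theta^\circ)\ge\hat c(\theta)-\rho_k/8$ for all $\theta\in A_k$, so $\theta^\circ$ survives. Any survivor satisfies $f(\theta)\ge f(\theta^\circ)-\rho_k/4\ge f^*-\rho_k/2$.

**Induction.** Put $\Lambda=\log^3T$. Suppose $A_k\subset\Theta_\rho$ with $\rho=\rho_k\ge r$. Then

$$\lambda_i\le\lambda(\Theta_\rho,2^{-i}),\qquad N_i\le3^dN(\Theta_\rho,2^{-i}).$$

If $(\rho,2^{-i},2^{-j})$ is not $\Lambda$-feasible, then $\lambda_i\omega_{ij}<\rho/\Lambda$. If it is feasible, its cost is at most $\mathcal C_\Lambda(r)$, and therefore

$$\lambda_i\sigma_{ij}\le C\rho\sqrt{\mathcal C_\Lambda(r)/n}\,\log T\le C\rho\log^{-5/2}T .$$

Here we used $n\ge cT/\log^2T$ and the hypothesis on $\mathcal C_\Lambda(r)$. There are at most $C\log^2T$ blocks, and $\rho\ge1/T$. Hence $\mathcal E\le C\rho/\sqrt{\log T}\le\rho/16$ for large $T$.

Initially $\theta^\circ\in A_0\subset\Theta_{\rho_0}$, since $\rho_0=T\ge L$. Let $k^*$ be the first index with $\rho_{k^*}<r$. Then $k^*\le R$, because $\rho_R<1/T$. Applying (A.2) for each $k<k^*$ gives $A_R\subset A_{k^*}\subset\Theta_{\rho_{k^*}}$. ∎

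### A.2 Proof of Theorem 4.1

**Setting and notation.** Assume $\mathbb E_F\tau<\infty$. Fix a $\Lambda$-feasible triple with $\rho\ge r$, and write $\lambda$ and $N$ for $\lambda(\Theta_\rho,h)$ and $N(\Theta_\rho,h)$. Feasibility implies $\lambda>0$.

Suppose first that $\rho/\lambda>1/(40L)$. Then (2.1) and the bound $\omega\le L\min(h,\varepsilon)^{1/\ell}$ give $1/h,\,1/\varepsilon\le C\Lambda^\ell$. As $N\le h^{-d}$, the cost is at most $C\Lambda^{\ell(d+m)}$, and the subtracted term in the theorem covers this triple.

It remains to show that $\mathbb E_F\tau$ is at least a constant times the cost when $\rho/\lambda\le1/(40L)$.

**The perturbation.** Choose $\delta\in(0,\frac13]$ with $L(2\delta)^{1/\ell}\le1/(4L)$. Let $\chi$ on $\mathbb R^d$ and $\psi$ on $\mathbb R^m$ be smooth and supported in the open unit balls, with

$$0\le\chi\le1,\qquad|\psi|\le1,\qquad\chi(0)=\psi(0)=1,\qquad\int\psi=0.$$

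For a unit vector $e$, put $\phi(y)=\chi(y)(1-\langle y,e\rangle)$. For a center $\theta_1\in\Theta_\rho$, define

$$g(\theta,x)=a\,\phi\Big(\frac{\theta-\theta_1}{\delta h}\Big)\,\psi\Big(\frac{x-x_0}{\delta\varepsilon}\Big),\qquad a=\frac{5\rho}{\lambda},$$

and let $B$ be the ball of radius $\delta h$ around $\theta_1$.

For $\theta\in B$ and $|x-x_0|\le\delta$, Hölder continuity gives $F\ge1/(2L)$. Consequently $\pi(\theta)=\int F(\theta,x)\,dx\ge c$ on $B$. Also $|g|\le2a\le1/(4L)$. So $p'_\theta=p_\theta\pm g(\theta,\cdot)/\pi(\theta)$ on $B$, with $p'_\theta=p_\theta$ elsewhere, is a probability density. It defines the simulator $F'=F\pm g$, and

$$\mathrm{KL}(p_\theta\|p'_\theta)\le\int\frac{g(\theta,x)^2}{\pi(\theta)F'(\theta,x)}\,dx\le Ca^2\varepsilon^m\,\mathbb I\{\theta\in B\}. \tag{A.3}$$

Next we bound the norm of $g$. For all dyadic $h',\varepsilon'$,

$$\omega_g(h',\varepsilon')\le Ca\min(1,h'/h)^\ell\min(1,\varepsilon'/\varepsilon)^\ell\le Ca\,\frac{\omega(h',\varepsilon')}{\omega(h,\varepsilon)} .$$

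The first inequality uses the smoothness of $\phi$ and $\psi$. The second uses the monotonicity and doubling of the gauge. Moreover, $\|g\|_{C^{1/\ell}}\le Ca\min(h,\varepsilon)^{-1/\ell}$. Feasibility says that $a\le5\Lambda\,\omega(h,\varepsilon)$, so $\|g\|_\omega\le C_1\Lambda$ for a constant $C_1$. The procedure is therefore $r$-correct at $F\pm g$.

**Change of measure.** Let $\tau_B$ count the simulations in $B$. By the chain rule, the Kullback–Leibler divergence between the laws of the stopped history under $F$ and $F'$ equals $\mathbb E_F\sum_{t\le\tau}\mathrm{KL}(p_{\theta_t}\|p'_{\theta_t})$. Suppose some event has probability at most $1/2$ under $F$ and at least $3/4$ under $F'$. By data processing, the divergence is then at least $\frac12\log\frac43$. With (A.3), this gives

$$\mathbb E_F\tau_B\ge\frac{c}{a^2\varepsilon^m}=\frac{c\,\lambda^2}{25\,\rho^2\varepsilon^m}. \tag{A.4}$$

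**Few boxes: $N\le2^d$.** Choose $\theta_1,\theta_2\in\Theta_\rho$ at distance $\operatorname{diam}\Theta_\rho$, and let $e$ point from $\theta_1$ to $\theta_2$. Since $\phi(0)=1$ and $\phi(ye)\le\max(0,1-y)$ for $y\ge0$,

$$g(\theta_1,x_0)-g(\theta_2,x_0)\ge a\lambda=5\rho .$$

Suppose some $\theta$ had regret at most $r$ under both $F+g$ and $F-g$. Compare it with $\theta_1$ under the first and with $\theta_2$ under the second, and add the two inequalities. This gives

$$2f(\theta)\ge f(\theta_1)+f(\theta_2)+5\rho-2r\ge2f^*+\rho,$$

which is impossible. The two sets of acceptable answers are thus disjoint, and one of them receives probability at most $1/2$ under $F$. Now (A.4) gives the claim, because $N\le2^d$.

**Many boxes: $N>2^d$.** Sort the boxes that meet $\Theta_\rho$ by the parities of their coordinates. One parity class yields $M\ge\max(2,N/2^d)$ points of $\Theta_\rho$ at mutual distance at least $h$. In particular $\lambda=1$.

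Center a perturbation $g_k$ at each of these points, with any $e$. The balls $B_k$ are disjoint. Under $F+g_k$ the maximum is at least $f^*+4\rho$, so every acceptable answer lies in $B_k$.

At most one index has $\mathbb P_F(\hat\theta\in B_k)>1/2$. Bound (A.4) therefore applies to at least $M-1\ge M/2$ of the balls. Summing over them gives $\mathbb E_F\tau\ge cN/(\rho^2\varepsilon^m)$.

Taking the supremum over triples completes the proof. ∎

### A.3 Proof of Theorem 4.2

Let $\eta=\gamma-1$ in the isotropic case and $\eta=\min(\alpha-1,\beta)$ in the mixed case.

**Lemma 2.** *For $0<\Lambda_0\le\Lambda$,*

$$\mathcal C_\Lambda(r)\le\big(2^\eta\Lambda/\Lambda_0\big)^{(2+d+m)/\eta}\max\big\{\mathcal C_{\Lambda_0}(r),\,(\Lambda_0L)^{-2}\big\}.$$

*Proof.* Start from a $\Lambda$-feasible triple. Keep $\rho$ fixed and replace $(h,\varepsilon)$ by $(\min(2h,1),\min(2\varepsilon,1))$. Unless $(h,\varepsilon)=(1,1)$, this multiplies $\lambda\omega$ by at least $2^\eta$. It divides the cost by at most $2^{2+d+m}$.

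Repeat the step $\lceil\eta^{-1}\log_2(\Lambda/\Lambda_0)\rceil$ times, or until $(1,1)$ is reached. The final triple is either $\Lambda_0$-feasible, or is not $\Lambda_0$-feasible and has $h=\varepsilon=1$. In the second case $\Lambda_0\lambda L<\rho$, so its cost is less than $(\Lambda_0L)^{-2}$. ∎

**Lower bound.** Let $\Lambda_0=\min\{1,1/(2C_1)\}$. Since $\|F\|_\omega\le1/2$, every simulator with $\|F'-F\|_\omega\le C_1\Lambda_0$ belongs to $\mathcal H$. Theorem 4.1 gives $\mathbb E_F\tau\ge c\,\mathcal C_{\Lambda_0}(r)-1$, and Lemma 2 gives $\mathcal C(r)\le C(\mathcal C_{\Lambda_0}(r)+1)$. This proves part 1.

**Upper bound.** By Lemma 2,

$$\mathcal C_{\log^3T}(r)\log^9T\le C\big(\mathcal C(r)+1\big)\log^{C}T .$$

A $1$-feasible triple with $\rho\ge r$ has $h,\varepsilon\ge(r/L)^\ell$, so $\mathcal C(r)\le Cr^{-2-\ell(d+m)}$. If the constant in $T^*$ is large enough, the hypotheses of Theorem 3.1 therefore hold for every $T\ge T^*$. This proves part 2.

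**Stopping rule.** When $\omega$ and $L$ are known, the quantity $\mathcal E$ in (A.1) can be computed in each round. Run Algorithm 2 independently with budgets $T_1,2T_1,4T_1,\dots$, where $T_1=\lceil\max(T_0,8,1/r)\rceil$. Stop at the first run in which $\mathcal E\le\rho_k/16$ for all rounds with $\rho_k\ge r$, and return its output.

For any simulator in $\mathcal H$, the events $\mathcal G$ of all runs hold together with probability at least $1-2/T_1\ge3/4$. On this event (A.2) shows that the output has regret less than $r$.

By the induction in Section A.1, a run with budget $T\ge T^*$ triggers the stop with probability at least $1-1/T$. This holds for each simulator in $\mathcal H$, with its own $T^*$. So the procedure terminates. Beyond $T^*$ the budgets double, while each run continues with probability at most $1/8$. Hence $\mathbb E_F\tau\le CT^*$, which proves part 3. ∎

### A.4 Proof of Theorem 5.1

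We use the pair $F\pm g$ from the few-boxes case of Section A.2, with $\rho=r$ and $\Lambda=\Lambda_0$. Its two sets of acceptable answers are disjoint whatever the value of $N$. At a quadratic peak, $\operatorname{diam}\Theta_r\asymp s$. For $h\gtrsim s$ we thus have $a\asymp sh$, which is small, and the triple is feasible once $\omega(h,\varepsilon)\ge Csh$.

**Fixed design.** Take $h=\varepsilon\asymp s^{1/(\gamma-1)}$ with a large enough constant to ensure feasibility. For $F_z$, the ball $B$ lies within $Ch$ of $z$. We can therefore choose at least $ch^{-d}$ values of $z$ whose balls are disjoint.

The law of the design does not depend on $z$, so one of these balls receives at most $CTh^d$ simulations in expectation. By (A.4), $Th^d\gtrsim(sh)^{-2}h^{-m}$, which is part 1.

**One tolerance.** Let $\varepsilon$ be the largest dyadic number not exceeding $\min(\varepsilon_0,1)$, and suppose the triple $(r,1,\varepsilon)$ is feasible. Then $g(\theta,\cdot)$ is supported inside the acceptance ball and integrates to zero. The procedure has the same law under $F+g$ and $F-g$, which contradicts $r$-correctness. The triple is therefore infeasible, so $\varepsilon_0\lesssim s^{1/\beta}$.

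Now use the feasible triple $(r,h,1)$ with $h\asymp s^{1/(\alpha-1)}$. For $\theta\in B$, the acceptance probabilities under $F$ and $F\pm g$ are of order $\varepsilon_0^m$ and differ by at most $Ca\varepsilon_0^m$. Each observed indicator thus contributes at most $Ca^2\varepsilon_0^m$ to the divergence. Using this bound in place of (A.3) gives

$$\mathbb E_F\tau\gtrsim(sh)^{-2}\varepsilon_0^{-m}\gtrsim s^{-2-\frac{2}{\alpha-1}-\frac m\beta},$$

which is part 2. ∎
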